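\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{update}{Update Rule}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Scalable Leader-Follower Tracking with Adversaries:\\
A Sharp Redundancy Threshold under Proportional Sensing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the error of resilient dynamic leader-follower consensus in $\R^m$ grows with the number $N$ of followers. The followers have bounded inputs and disturbances, measure only relative positions, and have at most $f$ adversarial neighbors each. A measurement may be off by a constant $\delta>0$ plus a fraction $\omega\le 1/(m+1)$ of the distance measured. For sufficiently fast first-order followers, we determine the growth of the best achievable error in the worst case over $r$-robust leader-follower digraphs with $r\ge 2f+1$. It is linear in $N$ if $\omega=0$ or $r\ge(m+1)f+1$, and exponential otherwise, however small $\omega$ is. When the attacked set may change over time, the lower bound covers every deterministic controller, with unlimited memory and multi-hop relays. When the set is fixed, it covers every time-invariant controller that has rest points, and it extends to second-order followers. At the threshold, linear growth is attained by a memoryless rule that trims along the $m+1$ directions of a simplex and sends no messages. Thus, the graph conditions known for scalar tracking do not ensure scalable tracking in the plane.
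\end{abstract}

\section{Introduction}

Formation control in the presence of misbehaving vehicles is one of the main motivations for resilient consensus in multi-agent systems (MASs). In its dynamic leader-follower version, the normal agents must stay close to a moving leader that only a few of them can see. Errors are then passed from one layer of followers to the next. Whether a large formation is usable depends on whether these errors add up or multiply.

For scalar states, mean subsequence reduced (MSR) algorithms \citep{leblanc} track static references \citep{usevitch,yuan24} and dynamic ones. \citet{rezaee} obtained bounded errors on $(2f+1)$-robust leader-follower graphs, where $f$ bounds the number of adversarial neighbors. \citet{yuan25} relaxed this condition to $(f+1)$-robust following graphs with multi-hop relays, and treated planar formations by running the scalar algorithm on each axis. Their error bound is factorial in the number of followers; they regard it as conservative and ask for follower dynamics with smaller errors. In leaderless vector consensus, more redundancy is needed because the agents must remain in a convex hull \citep{mendes,abbas}. Tracking has no such requirement, which suggests that the dimension should not affect the graph condition.

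In this paper, we show that it does, once the formation is required to scale. The control laws above depend on differences of positions. We let each difference be measured with an error of at most a constant $\delta>0$ plus a fraction $\omega$ of its length. An error in the measured bearing, for example, is of the second kind \citep{cohen}. We then ask for the smallest tracking error that a controller can guarantee.

Our contributions are the following. First, we prove a fundamental limitation. For every dimension $m\ge2$ and every $\omega>0$, there are $(m+1)f$-robust leader-follower graphs on which the error is exponential in the number of followers. These graphs satisfy the conditions of both \citet{rezaee} and \citet{yuan25}. If the attacked set may change over time, the bound holds for all deterministic controllers with bounded inputs under bounded disturbances, even with full knowledge of the graph and unlimited relays. If the attacked set is fixed, it holds for all time-invariant controllers with rest points. Second, we show that one more neighbor suffices. On every $((m+1)f+1)$-robust leader-follower graph, a new memoryless rule has an error linear in the depth of the graph, provided that $\omega\le1/(m+1)$ and the followers are fast enough. Third, we extend the rule and the fixed-adversary lower bound to second-order MASs.

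The exponential growth needs three ingredients together: adversaries, at least two dimensions, and a proportional error. Removing any one of them restores linear growth on $(2f+1)$-robust leader-follower graphs. One case remains open, namely a fixed adversary against controllers that are time-varying or have no rest points.

Section~2 describes the model, and Section~3 constructs the graphs for the lower bound. Section~4 states and proves the main results. Section~5 treats second-order MASs and compares related works. Section~6 gives a numerical example, and Section~7 concludes.

\section{Preliminaries and Problem Settings}

\subsection{Graph Notions}

Let $\mathcal G$ be a digraph whose nodes are a leader $d$ and a set $\mathcal W$ of $N$ followers. An edge $(j,i)$ lets $i$ observe $j$ and receive its messages. The out-neighbors of $d$ form the set $\mathcal W_d$ of direct followers. The set $\mathcal N_i^{l-}$ consists of $i$ and all nodes with a path of at most $l$ hops to $i$.

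\begin{definition}[\citealp{rezaee}]\label{def:robust}
$\mathcal G$ is an \emph{$r$-robust leader-follower graph} if $|\mathcal W_d|\ge r$ and every nonempty $\mathcal S\subseteq\mathcal W\setminus\mathcal W_d$ contains a node with at least $r$ in-neighbors outside $\mathcal S$.
\end{definition}

In such a graph, let layer $1$ be $\mathcal W_d$, and let layer $h+1$ consist of the remaining followers with at least $r$ in-neighbors in layers $1,\dots,h$. By Definition~\ref{def:robust}, the layers exhaust $\mathcal W$. Their number $D\le N$ is the \emph{depth}. At design time, each non-direct follower is assigned $r$ in-neighbors from earlier layers as its \emph{parents}, as in the acyclic subgraphs of \citet{mitra}. The only parent of a direct follower is $d$.

We write $\|\cdot\|$ for the Euclidean norm and $\B_s$ for the closed ball of radius $s$ about the origin. A sequence is \emph{$\kappa$-slow} if consecutive terms are at most $\kappa$ apart.

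\subsection{System Model and Resilient Algorithms}

With sampling period $T$, the positions $x_i[k]\in\R^m$ of the followers obey
\begin{equation}\label{dyn}
x_i[k+1]=x_i[k]+Tu_i[k]+T\sigma_i[k],\qquad \|u_i[k]\|\le\bar u,\quad\|\sigma_i[k]\|\le\bar\sigma,
\end{equation}
where $u_i$ is the input and $\sigma_i$ is a disturbance. The leader's position $x_d$ is an arbitrary $T\bar v$-slow sequence, and $e_i=x_i-x_d$ is the tracking error. Followers do not know their absolute positions. On each edge $(j,i)$, follower $i$ takes a \emph{reading} $y_{ij}[k]$ with
\begin{equation}\label{sense}
\big\|y_{ij}[k]-(x_j[k]-x_i[k])\big\|\le\delta+\omega\,\|x_j[k]-x_i[k]\|.
\end{equation}

A \emph{controller} is a family of maps
\begin{equation}\label{ctrl}
\big(z_i[k+1],\,u_i[k],\,\mu_i[k]\big)=\Phi_i\big(k,\,z_i[k],\,(y_{ij}[k],\mu_j[k])_{j}\big),
\end{equation}
where $j$ ranges over the in-neighbors of $i$. The internal states $z_i$ and the messages $\mu_i$ take values in arbitrary sets. The maps may depend on $\mathcal G$ and on all parameters, and the leader's message may contain its position and velocity. On an acyclic graph, \eqref{ctrl} is evaluated in topological order, so data can be relayed over any number of hops within one period.\footnote{On graphs with cycles, any well-posed message schedule may be used. Our lower bounds concern acyclic graphs, and our upper bounds use no messages.}

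\begin{definition}\label{def:rest}
A controller \emph{has rest points} if it does not depend on $k$ and, for every follower $i$ and all positions $p_j$ and messages $\mu_j$ of its in-neighbors, there are $p,z,\mu$ with $\Phi_i\big(z,(p_j-p,\mu_j)_j\big)=(z,0,\mu)$.
\end{definition}

In words, an agent whose neighbors stand still and repeat their messages has an equilibrium, which need not be stable. This holds, for instance, if $\Phi_i$ is continuous, $z_i$ lies in a Euclidean space, and for constant neighbors all trajectories of $(x_i,z_i)$ end up in one bounded set. Indeed, a continuous dissipative map of a Euclidean space has a fixed point \citep{hale}.

We use two memoryless rules, both with a parameter $\epsilon>0$. Let $a_0,\dots,a_m$ be the unit vectors pointing to the vertices of a regular simplex, so that $\ip{a_q}{a_{q'}}=-1/m$ for $q\ne q'$. Put $\Gamma(z)=\max_q\ip{a_q}{z}$. The set $\{\Gamma\le1\}$ is a regular simplex with inradius $1$ and circumradius $m$, so
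\begin{equation}\label{gauge}
\|z\|/m\le\Gamma(z)\le\|z\|.
\end{equation}

\begin{update}[Simplex rule, for $r\ge(m+1)f+1$]\label{rule1}
For $q=0,\dots,m$, follower $i$ computes $\ip{a_q}{y_{ij}}-\|y_{ij}\|/m$ for each parent $j$ and takes the $(f+1)$-th largest value $\psi_{iq}$. A direct follower takes its single value. The input is
\[
u_i=\bar u\,\frac{\sum_q w_{iq}a_q}{\sum_q w_{iq}},\qquad w_{iq}=\max\{0,\psi_{iq}+\epsilon\}.
\]
\end{update}

By \eqref{gauge}, every reading gives a nonnegative value for some $q$. Among $(m+1)f+1$ readings, $f+1$ do so for the same $q$. Hence $\sum_q w_{iq}\ge\epsilon$, and the rule is well defined and continuous.

\begin{update}[Per-axis rule, for $r\ge2f+1$]\label{rule2}
On each axis, follower $i$ divides the median of its parents' readings by $\epsilon$, clips it to $[-1,1]$, and multiplies it by $\bar u/\sqrt m$ to obtain its input.
\end{update}

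\subsection{Adversary Model}

\begin{definition}\label{def:adv}
Fix $l\ge1$. An attack consists of a set $\mathcal A\subseteq\mathcal W$ of \emph{Byzantine} agents and sets $\mathcal A[k]$ with $\mathcal A\subseteq\mathcal A[k]\subseteq\mathcal W$ that are \emph{$f$-local}, i.e., $|\mathcal N_i^{l-}\cap\mathcal A[k]|\le f$ for all $i\notin\mathcal A$. Byzantine agents move arbitrarily. All other followers are \emph{normal} and obey \eqref{dyn} and \eqref{ctrl}. The readings of an agent in $\mathcal A[k]$ and the messages received from it at time $k$ are arbitrary; we say that the agent is \emph{spoofed}. The adversary is \emph{fixed} if $\mathcal A[k]=\mathcal A$ for all $k$, and \emph{roaming} if no such restriction is made.
\end{definition}

The fixed adversary is the usual $f$-local Byzantine model in $l$-hop neighbors. The roaming adversary may also change which agents it spoofs, but it cannot touch the memory or the motion of a normal agent. In both cases the leader is secure and is known to the direct followers.

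The \emph{ultimate error} of a controller is the supremum of $\limsup_{k\to\infty}\max_{i\notin\mathcal A}\|e_i[k]\|$ over all initial positions and internal states, leader motions, disturbances, readings, and attacks.

\begin{problem}
Let $E_r(N)$ be the supremum, over all $r$-robust leader-follower graphs with $N$ followers, of the infimum of the ultimate error over controllers. Find its growth in $N$ in two settings:
\begin{itemize}
\item[(I)] all controllers, against a roaming adversary;
\item[(II)] controllers with rest points, against a fixed adversary.
\end{itemize}
\end{problem}

\section{Amplifying Graphs}

We now build the graphs for the lower bound. They do not depend on the controller. Let $h_0$ be the least integer with $2^{h_0-1}>5f$, and put $M=(m+1)^{h_0}$.

A \emph{port} is a set of $f$ agents. A \emph{module} consists of $l$ rows of $(m+1)f$ agents, followed by one port, its \emph{output}. The in-neighbors of each agent in the first row are the agents of $m+1$ other ports, the \emph{inputs} of the module. The in-neighbors of every other agent are the whole preceding row.

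Fix $M$ ports, called \emph{sources}. A \emph{tree of height $h_0$} is a complete $(m+1)$-ary tree of modules with $h_0$ levels. Its bottom modules have the sources as inputs, each source being used once. Every other module has as inputs the outputs of the $m+1$ modules below it. For $h\ge h_0$, a \emph{tree of height $h+1$} is a new module fed by the outputs of $m+1$ disjoint trees of height $h$ over the same sources. The output of a tree is that of its top module. Note that the top $h_0$ levels of a tree of height $h+h_0$ are fed by $M$ disjoint trees of height $h$.

\begin{definition}
A \emph{block} consists of $M$ disjoint trees of height $H$ over the same sources. An \emph{amplifying graph} is a chain of blocks in which the $M$ outputs of each block are the sources of the next. The sources of the first block are direct followers.
\end{definition}

The constant $H$ is chosen in Section~\ref{sec:lower}. Recall from \citet{yuan25} that $\mathcal G$ is an \emph{$r$-robust following graph with $l$ hops} if, after any $f$-local set is deleted, every nonempty set $\mathcal S$ of non-direct followers contains a node reached from outside $\mathcal S$ by $r$ independent paths of at most $l$ hops.

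\begin{lemma}\label{lem:graph}
An amplifying graph is an $(m+1)f$-robust leader-follower graph and an $mf$-robust following graph with $l$ hops. A union of ports is $f$-local if it contains at most one input of each module.
\end{lemma}

\begin{proof}
The graph is acyclic, and every non-direct follower has $(m+1)f$ in-neighbors. The first node of $\mathcal S$ in topological order has all of them outside $\mathcal S$, and at least $mf$ of them survive the deletion of an $f$-local set. This proves the first claim. A path from a port through a module to its output has $l+1$ hops. Hence the only port agents in $\mathcal N_i^{l-}$ are those of the inputs of $i$'s module if $i$ is in a row, and $i$ itself if $i$ is in a port. This proves the second claim.
\end{proof}

For $m\ge2$, we have $(m+1)f\ge2f+1$ and $mf\ge f+1$. So amplifying graphs meet both scalar conditions quoted in the introduction.

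\section{Scalable Resilient Tracking in First-Order MASs}

Our main result locates the boundary between linear and exponential growth.

\begin{theorem}\label{thm:main}
Fix $m,f,l\ge1$, $r\ge2f+1$, and $\delta,\bar\sigma>0$, and suppose that
\begin{equation}\label{param}
0\le\omega\le\frac1{m+1},\qquad \bar u>m(\bar v+\bar\sigma).
\end{equation}
In each of Settings (I) and (II), as $N\to\infty$,
\[
E_r(N)=\begin{cases}
\Theta(N), & \text{if $\omega=0$ or $r\ge(m+1)f+1$},\\
2^{\Theta(N)}, & \text{if $\omega>0$ and $r\le(m+1)f$}.
\end{cases}
\]
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper} and $D\le N$. The lower bounds follow from Lemma~\ref{lem:linear} and Theorem~\ref{thm:lower}. The second case can occur only if $m\ge2$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Assume \eqref{param}, let $f\ge0$, and let $\mathcal G$ be an $r$-robust leader-follower graph of depth $D$. Put $c=2\delta+\epsilon+T(\bar u+\bar\sigma+\bar v)$. The following hold against a roaming adversary.
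\begin{itemize}
\item[(a)] If $r\ge(m+1)f+1$, Update Rule~\ref{rule1} has ultimate error at most $mcD$.
\item[(b)] If $r\ge2f+1$, Update Rule~\ref{rule2} has ultimate error at most $\sqrt m\,\rho_D$, where $\rho_0=0$, $\rho_h=\big((1+g)\rho_{h-1}+c\big)/(1-g)$, and $g=\omega\sqrt m\le1/2$. In particular, $\rho_D=cD$ if $\omega=0$.
\end{itemize}
Both rules have rest points.
\end{theorem}

\begin{proof}
Put $\chi=T(\bar u/m-\bar v-\bar\sigma)>0$.

(a) Let $\Delta=y_{ij}-(x_j-x_i)$ be the error in a reading of an unspoofed parent. By \eqref{sense}, $\|\Delta\|\le\delta+\omega\|y_{ij}\|+\omega\|\Delta\|$. With \eqref{param}, this gives
\begin{equation}\label{noise}
\|\Delta\|\le2\delta+\|y_{ij}\|/m.
\end{equation}
Suppose that, from some time on, $\Gamma(e_j[k])\le\rho$ for all parents $j\notin\mathcal A$ of a normal follower $i$. Fix such a time and an index $q$.

If $w_{iq}>0$, some unspoofed parent $j$ has $\ip{a_q}{y_{ij}}-\|y_{ij}\|/m>-\epsilon$. By \eqref{noise}, $\ip{a_q}{e_j-e_i}>-\epsilon-2\delta$, and therefore $\ip{a_q}{e_i[k+1]}\le\rho+c$.

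If $w_{iq}=0$, then $u_i/\bar u$ is a convex combination of the $a_{q'}$ with $q'\ne q$. So $\ip{a_q}{u_i}=-\bar u/m$, and $\ip{a_q}{e_i}$ decreases by at least $\chi$.

Combining the two cases,
\begin{equation}\label{onestep}
\Gamma(e_i[k+1])\le\max\{\Gamma(e_i[k])-\chi,\ \rho+c\}.
\end{equation}
Thus $\Gamma(e_i)\le\rho+c$ after a finite time. Since $e_d=0$, induction over the layers gives $\Gamma(e_i)\le cD$ after a finite time, and \eqref{gauge} yields the bound.

(b) Suppose that eventually $\|e_j\|_\infty\le\rho$ for all parents $j\notin\mathcal A$, and put $X[k]=\|e_i[k]\|_\infty$. Unspoofed readings have errors of at most $\delta+g(X+\rho)$. If a coordinate of $e_i$ is at least $\rho+\delta+\epsilon+g(X+\rho)$, then all unspoofed readings on that axis are at most $-\epsilon$, and so is the median. The coordinate then decreases by an amount between $\chi$ and $c$. The negative case is symmetric, and any other coordinate changes by at most $T(\bar u+\bar\sigma+\bar v)$. Hence
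\[
X[k+1]\le\max\{X[k]-\chi,\ gX[k]+(1+g)\rho+c\},
\]
so $\limsup_k X[k]\le((1+g)\rho+c)/(1-g)$. Induction over the layers gives the bound.

Finally, the coordinatewise median of the parents' positions is a rest point of Update Rule~\ref{rule2}. For Update Rule~\ref{rule1}, take parents at rest and exact readings. By the argument for \eqref{onestep}, the continuous map $p\mapsto p+Tu_i$ sends $\{\Gamma\le R\}$ into itself for large $R$. Brouwer's theorem gives a rest point.
\end{proof}

Linear growth cannot be avoided, by the standard shifting argument of \citet{lundelius}.

\begin{lemma}\label{lem:linear}
For $N\ge r$, we have $E_r(N)\ge\lfloor N/r\rfloor\delta$ in both settings.
\end{lemma}

\begin{proof}
Take $\lfloor N/r\rfloor$ layers of $r$ followers, each observing the whole preceding layer, and make any leftover followers direct. Consider an execution with exact readings and no attack. Shift layer $h$ by $h\delta\nu$ at all times, or by $-h\delta\nu$, where $\nu$ is a unit vector. The same readings satisfy \eqref{sense} in both shifted executions. At every time, a given agent of the last layer has an error of at least $\lfloor N/r\rfloor\delta$ in one of them.
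\end{proof}

\subsection{Error Growth in Amplifying Graphs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $f,l\ge1$, and $\delta,\omega,\bar u,\bar\sigma>0$. There are constants $c_1,c_2>0$, depending only on $m,f,l,\omega$, and $\bar u/\bar\sigma$, with the following property. For all large $N$, there is an $(m+1)f$-robust leader-follower graph with $N$ followers on which the bound
\begin{equation}\label{explb}
\max_{i\notin\mathcal A}\|e_i[k]\|\ge c_1\delta\,2^{c_2N}\qquad\text{for all }k\ge0
\end{equation}
is attained as follows, with the leader at rest.
\begin{itemize}
\item[(i)] Every controller has an execution satisfying \eqref{explb} against a roaming adversary.
\item[(ii)] Every controller with rest points has an execution satisfying \eqref{explb} against a fixed adversary. This execution is an equilibrium with zero disturbances.
\end{itemize}
\end{theorem}

The idea is to keep track of how far an agent can be displaced without any reading being changed. An agent cannot be close to many scattered neighbors at once, so proportional errors add to this freedom. Scattering the neighbors has a cost, however. The cost is of second order, and hence smaller than the gain, when the displacements lie near a hyperplane and the scattering is normal to it. The adversary then reassembles such flat sets of displacements into a full ball, which is possible when $f$ out of $(m+1)f$ neighbors may be spoofed.

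We prove (i) first and indicate the changes for (ii) at the end. Put
\[
V=T(\bar u+\bar\sigma),\qquad V_\sigma=T\bar\sigma,\qquad
\omega'=\min\Big\{\frac{\omega}{1+\omega},\ \frac{V_\sigma}{12V}\Big\}.
\]
Fix a controller and let the leader rest at the origin. We take $\mathcal A=\emptyset$, so every trajectory is $V$-slow. The adversary spoofs at most one input of each module at each time and never spoofs a source or an output of a block. By Lemma~\ref{lem:graph}, this is an admissible attack. It falsifies readings only and leaves all messages intact.

Consider a block, and fix the execution of everything upstream of it, including its sources. A \emph{run} of one of its trees (of any height) is an execution of the agents of that tree, for all $k\ge0$, under such an attack. The \emph{record} of a run consists of the initial internal states and all readings of these agents. By \eqref{ctrl}, the record determines their inputs and messages. Runs of disjoint trees can be chosen independently.

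\begin{definition}\label{def:blind}
Let $K\subset\R^m$ be nonempty. A tree is \emph{$(K,\kappa)$-blind} if there are a record and sequences $p_j$, for $j$ in its output, with the following property. For every $\kappa$-slow sequence $\xi$ in $K$, some run with this record has $x_j=p_j+\xi$ for all $j$ in the output.
\end{definition}

Blindness is preserved when $K$ is translated or shrunk and when $\kappa$ is reduced. Taking $\xi$ constant shows that the $p_j$ are $V$-slow.

Suppose that new modules are placed on trees with fixed records, or directly on the sources, and that each agent $j$ feeding them is assigned a sequence $p_j$. For each new agent $i$ in topological order, run its controller from any initial condition, with zero disturbance and with the readings $y_{ij}=p_j-p_i$, where $p_i$ is the resulting position. This defines the \emph{nominal} positions $p_i$ and extends the record.

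\begin{lemma}\label{lem:extend}
Suppose that the lower part has a run with its fixed record in which the feeding agents are at $x_j=p_j+\xi_j$. Let the new agents be given $V_\sigma$-slow sequences $\xi_i$. Suppose that at each time
\begin{equation}\label{edge}
\|\xi_i-\xi_j\|\le\omega'\|p_i-p_j\|
\end{equation}
on every edge $(j,i)$ into a new agent, except for the edges from at most one non-source input of each module. Then $x_i=p_i+\xi_i$ extends the run and has the extended record.
\end{lemma}

\begin{proof}
Give the new agents their recorded readings, so that they produce their recorded inputs and messages. Then \eqref{dyn} holds with $T\sigma_i[k]=\xi_i[k+1]-\xi_i[k]$. Spoof the exceptional inputs. On every other edge, $\|x_j-x_i\|\ge(1-\omega')\|p_j-p_i\|$. So the error of the reading is
\[
\|\xi_i-\xi_j\|\le\frac{\omega'}{1-\omega'}\|x_j-x_i\|\le\omega\|x_j-x_i\|.\qedhere
\]
\end{proof}

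\paragraph{Step 1: Scattering the ports.}
We call the trajectories of $M$ ports \emph{$\lambda$-scattered} if, at every time, every open ball of radius $2\lambda$ meets at most five of the ports. The next lemma shows that slow shifts along a single line can keep fast agents scattered forever. Put $C=36\cdot24^5(Mf)^6$.

\begin{lemma}\label{lem:scatter}
Let $\eta>0$ satisfy $C\eta^4\le1$, and put $\kappa=CV\eta^4$. Let $V$-slow sequences $p_j$ be given for the agents of $M$ ports, together with a unit vector $\nu$ and a number $\Lambda>0$. Then there are $\kappa$-slow sequences $\tau_1,\dots,\tau_M$ in $[0,\Lambda]$ such that the sequences $p_j+\tau_q\nu$, with $j$ in port $q$, are $\eta\Lambda$-scattered. If the $p_j$ are constant, the $\tau_q$ can be taken constant.
\end{lemma}

\begin{proof}
Put $\lambda=\eta\Lambda$ and $L=\lceil\Lambda/\kappa\rceil$. At the multiples of $L$, choose the values of the $\tau_q$ independently and uniformly in $[0,\Lambda]$, and interpolate linearly in between. Then the $\tau_q$ are $\kappa$-slow, and the shifted sequences are $2V$-slow. At any fixed time, the $\tau_q$ are independent and have densities bounded by $2/\Lambda$.

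Cut each period of $L$ consecutive times into windows of at most $\lceil\lambda/(2V)\rceil$ times. At most $2V/(\kappa\eta)+2\le4V/(\kappa\eta)$ windows are needed. Within a window, each shifted sequence stays within $\lambda$ of its first value. So if scattering fails in a window, then at its first time six agents from distinct ports are pairwise within $6\lambda$. For six given agents, condition on the shift of the first. Each of the other five shifts must lie in an interval of length $12\lambda$, which has probability at most $24\eta$. Hence scattering fails in a given period with probability at most
\[
\frac{4V}{\kappa\eta}\,(Mf)^6(24\eta)^5=\frac19 .
\]

This event depends only on the random values at the two ends of the period. It is therefore mutually independent of the events of all other periods except the two adjacent ones. The Lov\'asz local lemma \citep{alon} states that finitely many events of probability at most $P$, each mutually independent of all but $n$ others, can be avoided simultaneously if $eP(n+1)\le1$. Since $3e/9<1$, suitable $\tau_q$ exist over every finite horizon. Scattering at a given time is a closed condition, so compactness gives them for all times.

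If the $p_j$ are constant, one draw suffices, because $(Mf)^6(24\eta)^5<1$.
\end{proof}

\paragraph{Step 2: Gaining displacement from scattered ports.}
This step is the only one that uses $\omega>0$.

\begin{lemma}\label{lem:gain}
Consider the top $h_0$ levels of a tree, and assign $2V$-slow, $\lambda$-scattered sequences $p_j$ to the $M$ ports feeding them. Let $\zeta$ and $\xi$ be $(V_\sigma/2)$-slow sequences with $\|\xi-\zeta\|\le\omega'\lambda$ at all times. Suppose that the lower part has a run with its fixed record in which all feeding agents are at $p_j+\zeta$. Then this run extends to one with the extended record in which all output agents are at $p_i+\xi$.
\end{lemma}

\begin{proof}
The following quantities are defined at each time. Let $O$ be the set of the $f$ nominal positions of the output. Put
\[
\varrho(p)=\operatorname{dist}(p,O)/\lambda,\qquad \gamma(p)=\max\{0,1-\varrho(p)\}.
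\]
For a module $B$ in the lowest of the $h_0$ levels, let $\bar\theta_B$ be the minimum of $\varrho(p_j)-1$ over the agents $j$ of its inputs, clipped to $[0,1]$. For a higher module, let $\bar\theta_B$ be the second smallest of the values of the $m+1$ modules feeding it.

We claim that $\bar\theta=1$ at the top module. Otherwise, descending level by level, we find $2^{h_0-1}>5f$ modules in the lowest level with $\bar\theta<1$. Each has its own input port at distance less than $2\lambda$ from $O$. But by scattering there are at most $5f$ such ports.

Set $\theta=1$ at the top module, and $\theta_{B'}=\min\{\theta_B,\bar\theta_{B'}\}$ whenever $B'$ feeds $B$. Then $\theta_B\le\bar\theta_B$ for all $B$. Consequently, at most one module $B'$ feeding $B$ has $\theta_{B'}\ne\theta_B$. Its output is the exceptional input in Lemma~\ref{lem:extend}. For an agent $i$ of module $B$, define
\[
\xi_i=\zeta+\theta_B\,\gamma(p_i)\,(\xi-\zeta).
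\]
This equals $\xi$ on the output. If $j$ feeds a module $B$ of the lowest level, then $\varrho(p_j)\ge1$ or $\bar\theta_B=0$. Thus $\theta_B\gamma(p_j)=0$, and the formula for $B$ also gives the correct value $\xi_j=\zeta$. So on every non-exceptional edge, both ends are given by the formula with the same $\theta_B$. Since $\gamma$ is $(1/\lambda)$-Lipschitz, \eqref{edge} holds.

It remains to check slowness. Each $\varrho(p_j)$ is $(3V/\lambda)$-slow. Clipping, minima, and second smallest values preserve this property, so $\theta_B\gamma(p_i)$ is $(6V/\lambda)$-slow. As $\xi_i$ is a convex combination of $\zeta$ and $\xi$ with this weight, its steps are at most $V_\sigma/2+6V\omega'\le V_\sigma$. Lemma~\ref{lem:extend} now applies.
\end{proof}

From here on, $\eta$ and $\kappa$ are as in Lemma~\ref{lem:scatter}, and
\[
\alpha=\omega'\eta,\qquad\varphi=\alpha^2/16 .
\]
A nonempty compact convex set $K\subseteq\B_s$ is \emph{flat in $\B_s$} if it lies within distance $\varphi s$ of a hyperplane.

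\begin{lemma}\label{lem:stretch}
Let $\kappa'\ge0$ and $\kappa'+\kappa\le V_\sigma/2$, and put $s'=(1+\alpha^2/8)s$. If all trees of height $h$ in the block are $(\B_s,\kappa'+\kappa)$-blind, then all trees of height $h+h_0$ are $(K,\kappa')$-blind for every $K$ that is flat in $\B_{s'}$.
\end{lemma}

\begin{proof}
Let $\nu$ be a unit normal of the hyperplane, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. After translating $K$ along $\nu$, every $z\in K$ satisfies $\|\Pi z\|\le s'$ and $|\ip{\nu}{z}|\le\varphi s'$.

The top $h_0$ levels are fed by $M$ trees of height $h$. Take their records and sequences $p_j$ from Definition~\ref{def:blind}, and apply Lemma~\ref{lem:scatter} with $\Lambda=\alpha s/2$. Assign the $\eta\Lambda$-scattered sequences $\tilde p_j=p_j+\tau_q\nu$ to the feeding agents, and extend the record. None of these choices depends on the displacement considered next.

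Let $\xi$ be a $\kappa'$-slow sequence in $K$. Put $s_0=\sqrt{s^2-\Lambda^2}\ge s-\alpha^2s/4$ and $\zeta=(s_0/s')\Pi\xi$. Since $\zeta\perp\nu$, the sequence $\zeta+\tau_q\nu$ lies in $\B_s$, and it is $(\kappa'+\kappa)$-slow. Hence the $q$-th tree has a run with its record and with $x_j=\tilde p_j+\zeta$ on its output. Moreover,
\[
\|\xi-\zeta\|\le\varphi s'+(s'-s)+(s-s_0)\le\Big(\frac18+\frac18+\frac14\Big)\alpha^2s=\omega'\eta\Lambda .
\]
Lemma~\ref{lem:gain} with $\lambda=\eta\Lambda$ gives the required run.
\end{proof}

\paragraph{Step 3: Assembling a ball from flat sets.}
Here we use that any one of the $m+1$ inputs may be spoofed.

\begin{lemma}\label{lem:glue}
Let $K_0,\dots,K_m$ be nonempty compact convex sets, and let every point of a nonempty set $K$ lie in at least $m$ of them. Let $\kappa'\le V_\sigma$. If the trees feeding a module are $(K_0,\kappa')$-, \dots, $(K_m,\kappa')$-blind, respectively, then the tree topped by that module is $(K,\kappa')$-blind.
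\end{lemma}

\begin{proof}
Take the records and sequences $p_j$ of the feeding trees, and extend the record. Given a $\kappa'$-slow sequence $\xi$ in $K$, displace the $q$-th input by the nearest-point projection of $\xi$ onto $K_q$. Projections onto convex sets are $1$-Lipschitz, so this sequence is $\kappa'$-slow. Displace every agent of the new module by $\xi$. At each time, at most one input has a displacement different from $\xi$, so Lemma~\ref{lem:extend} applies.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $h_1=\lceil(1+128/\varphi^3)^m\rceil$ and $\kappa'\le V_\sigma$. If all trees of height $h$ in the block are $(K,\kappa')$-blind for every $K$ that is flat in $\B_s$, then all trees of height $h+h_1$ are $(\B_s,\kappa')$-blind.
\end{lemma}

\begin{proof}
The argument is geometric, and we scale it to $s=1$. Let $K\subseteq\B_1$ be nonempty, compact, convex, and not flat. For each unit vector $\nu$, choose a point $z_\nu\in K$ farthest from $-\nu/\varphi$, and put $n_\nu=z_\nu+\nu/\varphi$. Expanding $\|z+\nu/\varphi\|^2\le\|n_\nu\|^2$ in two ways gives, for all $z\in K$,
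\begin{equation}\label{far}
\ip{\nu}{z-z_\nu}\le\varphi/2,\qquad \|z-z_\nu\|^2\le2\ip{n_\nu}{z_\nu-z}.
\end{equation}

Take a maximal set of points $z_\nu$ with pairwise distances greater than $\varphi/2$. If it had at most $m$ points, a hyperplane would contain them, and every $z_\nu$ would be within $\varphi/2$ of that hyperplane. The first inequality in \eqref{far}, applied to its two unit normals, would then make $K$ flat. So there are $m+1$ such points $z_0,\dots,z_m$, with corresponding vectors $n_0,\dots,n_m$. Define the \emph{children} of $K$ by
\[
K_q=\{z\in K:\ 2\ip{n_q}{z_q-z}\ge\varphi^2/16\},\qquad q=0,\dots,m .
\]
By the second inequality in \eqref{far}, every point of $K\setminus K_q$ is at distance less than $\varphi/4$ from $z_q$. Thus the sets $K\setminus K_q$ are pairwise disjoint. It follows that each $K_q$ is nonempty and that every point of $K$ lies in at least $m$ children. Also, $\|n_q\|\le2/\varphi$ implies
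\begin{equation}\label{progress}
\operatorname{dist}(z_q,K_q)\ge\varphi^3/64 .
\end{equation}
For a flat set, let all $m+1$ children be the set itself.

Start from $\B_1$ and follow any line of descendants. By \eqref{progress}, the points $z_q$ cut off along this line are pairwise at least $\varphi^3/64$ apart. By comparing volumes, there are at most $h_1$ of them. Hence all descendants in generation $h_1$ are flat. Applying Lemma~\ref{lem:glue} to the generations in reverse order proves the claim.
\end{proof}

\paragraph{Step 4: Doubling in every block.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=\lceil\eta^{-3}\rceil$, and choose $\eta$ so small that
\begin{equation}\label{eta}
(t+1)\kappa\le V_\sigma/2,\qquad \alpha\,(1+\alpha^2/8)^t\ge2 .
\end{equation}
This is possible: as $\eta\to0$, we have $(t+1)\kappa=O(\eta)$, while $(1+\alpha^2/8)^t$ grows exponentially in $1/\eta$. The first condition also ensures $C\eta^4\le1$. Set $H=h_0+t(h_0+h_1)$.

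(i) Suppose that the actual trajectories of the sources of a block are $\lambda$-scattered. Apply Lemma~\ref{lem:gain} with $p_j=x_j$ and $\zeta=0$. It shows that all trees of height $h_0$ are $(\B_{\omega'\lambda},V_\sigma/2)$-blind. Next, apply Lemmas~\ref{lem:stretch} and~\ref{lem:ball} alternately, $t$ times each. Every round adds $h_0+h_1$ to the height, multiplies the radius by $1+\alpha^2/8$, and lowers the slowness bound by $\kappa$. By \eqref{eta}, the $M$ trees of height $H$ are $(\B_\Lambda,\kappa)$-blind with $\Lambda=(1+\alpha^2/8)^t\omega'\lambda$.

Apply Lemma~\ref{lem:scatter} to their sequences $p_j$, and choose in the $q$-th tree a run with displacement $\tau_q\nu$. The actual trajectories of the outputs are then $\eta\Lambda$-scattered, and $\eta\Lambda\ge2\lambda$ by \eqref{eta}. We fix this execution of the block and pass to the next one.

To start the induction, let $p_j$ be the trajectories of the direct followers under exact readings and zero disturbances. Apply Lemma~\ref{lem:scatter} with $\Lambda=\delta$, and displace port $q$ by $\tau_q\nu$ while keeping its readings. The disturbances are admissible and the readings are off by at most $\delta$. So the first sources are $\eta\delta$-scattered.

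After $b$ blocks, the outputs are $2^b\eta\delta$-scattered. Since $M>5$, at every time one of their agents is at distance at least $2^{b+1}\eta\delta$ from the leader. Let $N_0$ be the number of agents in a block. Take $b=\lfloor(N-Mf)/N_0\rfloor$, and add direct followers to reach $N$ followers in total; this preserves robustness. Then \eqref{explb} holds with $c_2=1/N_0$ and $c_1=\eta\,2^{-Mf/N_0}$.

(ii) Repeat the proof with every sequence required to be constant, including the displacements in Definition~\ref{def:blind}. Whenever a nominal position is defined, start the agent at a rest point for the nominal positions and messages of its in-neighbors. Its nominal position, internal state, readings, and message are then constant. Lemma~\ref{lem:scatter} supplies constant shifts. All the displacements and exceptional inputs in Lemmas~\ref{lem:gain} and~\ref{lem:glue} are then constant as well. Hence the disturbances vanish and the spoofed set does not depend on $k$. Declare this set to be $\mathcal A$. The outputs of the last block are never spoofed, so they are normal, and \eqref{explb} follows.
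\end{proof}

\begin{remark}
In part (ii), the Byzantine agents need not tamper with any sensor. Each spoofed port feeds only one module $B$. Its agents can park at $p_j+\xi_j$, with $\xi_j$ given by the displacement formula used for $B$, and broadcast their recorded messages. Then \eqref{edge} holds on their outgoing edges too.
\end{remark}

\begin{remark}
The results extend to formations with offsets $o_i$, where the error is $x_i-o_i-x_d$. Put $o_d=0$, and suppose that $\|o_j-o_i\|\le R$ on all edges, with $R>0$ independent of $N$. For the shifted positions $x_i-o_i$, the readings $y_{ij}-(o_j-o_i)$ satisfy \eqref{sense} with $\delta+\omega R$ in place of $\delta$. So Theorem~\ref{thm:upper} applies. Conversely, every error allowed for the shifted positions with parameters $\delta/2$ and $\min\{\omega,\delta/(2R)\}$ is allowed by \eqref{sense}. So Theorem~\ref{thm:lower} applies.
\end{remark}

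\section{Scalable Resilient Tracking in Second-Order MASs}

Now let the followers obey
\begin{equation}\label{second}
x_i[k+1]=x_i[k]+Tv_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k]+T\sigma_i[k],
\end{equation}
with $\|\sigma_i\|\le\bar\sigma$ and no prescribed bound on $u_i$. As in \citet{yuan25}, each follower also knows its own velocity. A rest point now includes $v_i=0$.

\begin{update}\label{rule3}
Choose $0<\beta\le1/T$ and $\bar w>m(\bar v+\bar\sigma/\beta)$. Follower $i$ computes a velocity command $\hat v_i$ by Update Rule~\ref{rule1} or~\ref{rule2}, with $\bar w$ in place of $\bar u$, and applies $u_i=\beta(\hat v_i-v_i)$.
\end{update}

\subsection{Convergence Analysis}

\begin{theorem}
Consider followers \eqref{second} with $0\le\omega\le1/(m+1)$. Put $\bar v_1=\bar w+\bar\sigma/\beta$ and $b=2\bar v_1/\beta$. Under Update Rule~\ref{rule3}, the bounds of Theorem~\ref{thm:upper} hold against a roaming adversary, with an additional term $b$ and with
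\[
c=2(\delta+3b)+\epsilon+T(\bar v_1+\bar v).
\]
Moreover, for $m,f,l\ge1$, $r\ge2f+1$, and $\delta>0$, the conclusion of Theorem~\ref{thm:main} holds in Setting (II).
\end{theorem}

\begin{proof}
Since $v_i[k+1]=(1-\beta T)v_i[k]+\beta T(\hat v_i[k]+\sigma_i[k]/\beta)$, we eventually have $\|v_i\|\le2\bar v_1$ for all normal followers. The points $\tilde x_i=x_i+v_i/\beta$ satisfy
\[
\tilde x_i[k+1]=\tilde x_i[k]+T\hat v_i[k]+T\sigma_i[k]/\beta,
\]
and eventually $\|\tilde x_i-x_i\|\le b$. Put $\tilde x_d=x_d$. From that time on, the readings satisfy \eqref{sense} for the points $\tilde x_i$ with $\delta+2(1+\omega)b\le\delta+3b$ in place of $\delta$. Theorem~\ref{thm:upper} now gives the upper bounds. A position with $\hat v_i=0$ is a rest point.

The proof of Lemma~\ref{lem:linear} uses only constant shifts, so it applies to \eqref{second}. The proof of Theorem~\ref{thm:lower}(ii) uses only agents at rest with zero input and zero disturbance. It therefore applies as well, on the graph constructed for $\bar u/\bar\sigma=1$.
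\end{proof}

\subsection{Discussions on Related Works}

The number $(m+1)f+1$ is familiar from vector consensus, where it ensures that a point in the convex hull of the normal values can be found \citep{mendes,abbas}. \citet{lee} showed that imprecise observations can push such a point out of the hull, and restored safety by means of invariant hulls. In these works the hull constraint is part of the specification, and a single configuration shows that the number is necessary. In tracking, no such constraint is imposed, and $2f+1$ parents give a bounded error in every dimension. The larger number arises here from the growth of the error over many layers.

Limits on the scalability of formations are known for linear controllers \citep{seiler,bamieh}. \citet{farnam} proved polynomial lower bounds for homogeneous nonlinear controllers with local communication, and \citet{mou} showed that small measurement mismatches can set a rigid formation in motion. These works involve no adversaries. Hiding displacements within measurement uncertainty and slow drift is a classical technique in clock synchronization \citep{lundelius,fan}, and Lemma~\ref{lem:extend} is a version of it. The exponential growth comes from combining that technique with Lemmas~\ref{lem:scatter}--\ref{lem:ball}. To our knowledge, neither Theorem~\ref{thm:lower} nor Update Rule~\ref{rule1} has appeared before.

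Theorem~\ref{thm:lower} does not conflict with the bounds of \citet{rezaee} and \citet{yuan25}, which assume exact differences of positions. It shows that, on their graph classes, no redesign within Settings (I) and (II) can give a subexponential bound that tolerates some fixed $\delta,\omega>0$ in dimension $m\ge2$. Longer relays do not help, since \eqref{ctrl} already allows them. Our upper bounds, on the other hand, are proved for the graphs of Definition~\ref{def:robust}. We do not claim them for the wider class of robust following graphs.

\section{Numerical Example}

The constant $c_2$ in Theorem~\ref{thm:lower} is extremely small, because the proof must defeat every controller. For per-axis rules, the effect appears at moderate sizes and can be computed exactly.

Let $m=2$ and $f=l=1$, and let the leader rest at the origin. Take $D$ layers of three agents, each observing the whole preceding layer, with one Byzantine agent per layer. Suppose that bearings can be wrong by an angle $\vartheta<45^\circ$, which \eqref{sense} allows if $\omega\ge2\sin(\vartheta/2)$.

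Let the normal agents of one layer rest at $\pm(s,s)$. Place a normal agent of the next layer at $(s',-s')$, where $s'=s\tan(45^\circ+\vartheta)$. The vector from it to $(s,s)$ makes the angle $\vartheta$ with the vertical axis, so it can be read as pointing straight up. Likewise, the vector to $(-s,-s)$ can be read as pointing straight left. Let the Byzantine parent give the reading $(1,-1)$. On each axis, the readings are then one positive value, one negative value, and zero. The agent therefore stays at rest under Update Rule~\ref{rule2}, and under any per-axis MSR rule that discards one value on each side.

The other normal agent rests at $(-s',s')$ by symmetry, and the pattern repeats after a quarter turn. The first layer can rest at distance $\delta$ from the leader. So the last layer rests at distance $\delta\tan^{D-1}(45^\circ+\vartheta)$.

Table~\ref{tab} compares this error with the guarantee of Theorem~\ref{thm:upper}(a) for layers of four agents. We use meters and seconds, with $\vartheta=3^\circ$, $\omega=0.053$, $\delta=0.01$, $T=0.01$, $\bar v=1$, $\bar\sigma=0.1$, $\bar u=2.5$, and $\epsilon=0.004$, so that $c=0.06$. The entries are evaluated from the formulas.

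\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Depth $D$ & 51 & 101 & 201\\
\midrule
Per-axis rule, three parents (attained) & $1.9$ & $360$ & $1.3\times10^{7}$\\
Simplex rule, four parents (upper bound) & $6.2$ & $12.2$ & $24.2$\\
\bottomrule
\end{tabular}
\caption{Tracking errors in meters with bearing errors of $3^\circ$.}
\label{tab}
\end{table}

\section{Conclusion}

We have determined when resilient tracking from relative positions scales on robust leader-follower graphs. For sufficiently fast followers and small proportional sensing errors, the redundancy needed for linear error growth is $(m+1)f+1$, compared with $2f+1$ when the errors are only additive. Below this threshold, the worst-case error is exponential for all deterministic controllers against a roaming adversary, and for all controllers with rest points against a fixed one. At the threshold, a memoryless simplex rule attains linear growth. It remains open whether followers that keep moving in order to test their neighbors can do better against a fixed adversary. The sharp exponential rate and the case of undirected graphs are also open.

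\begin{thebibliography}{99}\small
\bibitem[Abbas et~al.(2022)]{abbas} W.~Abbas, M.~Shabbir, J.~Li, and X.~Koutsoukos. Resilient distributed vector consensus using centerpoint. \emph{Automatica}, 136:110046, 2022.
\bibitem[Alon and Spencer(2016)]{alon} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}, 4th edition, Chapter~5. Wiley, 2016.
\bibitem[Bamieh et~al.(2012)]{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automatic Control}, 57(9):2235--2249, 2012.
\bibitem[Cohen and Peleg(2008)]{cohen} R.~Cohen and D.~Peleg. Convergence of autonomous mobile robots with inaccurate sensors and movements. \emph{SIAM J. Computing}, 38(1):276--302, 2008.
\bibitem[Fan and Lynch(2006)]{fan} R.~Fan and N.~Lynch. Gradient clock synchronization. \emph{Distributed Computing}, 18(4):255--266, 2006.
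\bibitem[Farnam and Sarlette(2018)]{farnam} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.
\bibitem[Hale and Lopes(1973)]{hale} J.~K. Hale and O.~Lopes. Fixed point theorems and dissipative processes. \emph{J. Differential Equations}, 13:391--402, 1973.
\bibitem[LeBlanc et~al.(2013)]{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Selected Areas in Communications}, 31(4):766--781, 2013.
\bibitem[Lee and Abbas(2024)]{lee} C.~A. Lee and W.~Abbas. A geometric approach to resilient distributed consensus accounting for state imprecision and adversarial agents. arXiv:2403.09009, 2024.
\bibitem[Lundelius and Lynch(1984)]{lundelius} J.~Lundelius and N.~Lynch. An upper and lower bound for clock synchronization. \emph{Information and Control}, 62:190--204, 1984.
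\bibitem[Mendes et~al.(2015)]{mendes} H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg. Multidimensional agreement in Byzantine systems. \emph{Distributed Computing}, 28(6):423--441, 2015.
\bibitem[Mitra and Sundaram(2019)]{mitra} A.~Mitra and S.~Sundaram. Byzantine-resilient distributed observers for LTI systems. \emph{Automatica}, 108:108487, 2019.
\bibitem[Mou et~al.(2016)]{mou} S.~Mou, M.-A. Belabbas, A.~S. Morse, Z.~Sun, and B.~D.~O. Anderson. Undirected rigid formations are problematic. \emph{IEEE Trans. Automatic Control}, 61(10):2821--2836, 2016.
\bibitem[Rezaee et~al.(2021)]{rezaee} H.~Rezaee, T.~Parisini, and M.~M. Polycarpou. Resiliency in dynamic leader-follower multiagent systems. \emph{Automatica}, 125:109384, 2021.
\bibitem[Seiler et~al.(2004)]{seiler} P.~Seiler, A.~Pant, and K.~Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Trans. Automatic Control}, 49(10):1835--1842, 2004.
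\bibitem[Usevitch and Panagou(2020)]{usevitch} J.~Usevitch and D.~Panagou. Resilient leader-follower consensus to arbitrary reference values in time-varying graphs. \emph{IEEE Trans. Automatic Control}, 65(4):1755--1762, 2020.
\bibitem[Yuan and Ishii(2024)]{yuan24} L.~Yuan and H.~Ishii. Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays. arXiv:2411.09954, 2024.
\bibitem[Yuan and Ishii(2025)]{yuan25} L.~Yuan and H.~Ishii. Dynamic leader-follower consensus with adversaries: A multi-hop relay approach. arXiv:2511.19327, 2025.
\end{thebibliography}

\end{document}
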